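# The Number of Pivots of Deterministic Reduced Gradient Methods with Bounded Step Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou [1] studied a reduced gradient method for the program

$$(P)\qquad \min_{x\in R} f(x),\qquad R=\{x\in E^n\mid Ax=b,\ x\ge 0\}.$$

When $R$ is non-degenerate and $f$ is smooth and strongly convex, the method pivots finitely often and converges linearly after its last pivot. We show that the number of pivots can be $n^{\Omega(n)}$, far more than the number of bases.

For infinitely many $n$ we construct a non-degenerate polytope $R\subset[0,n]^n$, with $A$ totally unimodular and $b$ integral, on which this happens for every convergent deterministic rule that inspects $f$ only near its iterates and keeps the step parameter below a bound fixed in advance. The objective is $C^\infty$ and strongly convex. It depends on the rule, and its condition number is not restricted. The order of the exponent is best possible, since a threshold rule makes $n^{O(n)}$ pivots on every polytope of this class.

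## I Hypotheses and Notations

Let $A$ be an $m\times n$ matrix of rank $m$, with $0<m<n$. For a basis $I$ with complement $\bar I$, put $T=(A^I)^{-1}A^{\bar I}$. Eliminating $x_I$ from $Ax=b$ turns $f$ into a function $\bar f(x_{\bar I})$, whose gradient is the reduced gradient. For $u,v$ in the kernel of $A$ we write

$$\langle u,v\rangle_I=u_{\bar I}\cdot v_{\bar I},\qquad \|v\|_I=\|v_{\bar I}\|.$$

The unit matrix is $E$, and $z^+$ is the componentwise positive part of $z$. We use three hypotheses.

**(H1)** $R$ is nonempty and all its vertices are non-degenerate.

**(H2)** $A$ is totally unimodular, $b$ is integral, and $R\subset[0,n]^n$.

**(H3)** $f\in C^\infty(E^n)$, and $\mu E\preceq\nabla^2f\preceq n^{-3}E$ everywhere for some $\mu>0$.

Under (H2) the entries of $T$ are $0,\pm1$. Hence, for every basis and every $v$ with $Av=0$,

$$\|E+T^\top T\|\le n^2,\qquad n^{-1/2}\|v\|_\infty\le\|v\|_I\le n^{1/2}\|v\|_\infty. \tag{1.1}$$

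## II Algorithm

The reduced gradient method is due to Wolfe [2]. The version in [1] adds step parameters to the method of Wang [4] and uses the pivoting procedure of Yue and Han [3]. We keep its iteration and leave the choices open.

**Algorithm** Start from $x^1\in R$. For $k=1,2,\dots$:

(1) Choose a basis $I_k$ and a number $\rho_k\in(0,1]$.

(2) Define $\tilde x^k$ by $\tilde x^k_{\bar I_k}=\big(x^k_{\bar I_k}-\rho_k\nabla\bar f(x^k_{\bar I_k})\big)^+$ and $A\tilde x^k=b$.

(3) Choose $\lambda_k\in[0,1]$ such that $x^{k+1}=x^k+\lambda_k(\tilde x^k-x^k)$ belongs to $R$.

A run that stops is continued as a constant sequence. Any other fixed upper bound on $\rho_k$ reduces to this one by rescaling $f$. A *basis change* is an index $k$ with $I_k\ne I_{k-1}$. It takes between $1$ and $m$ pivots.

A *rule* makes the choices in (1) and (3) deterministically. It knows $A$ and $b$, and its memory and computing time are unlimited. We call it

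- *local* if $(I_k,\rho_k,\lambda_k)$ is the same for any two functions satisfying (H3) that agree near $x^1,\dots,x^k$;
- *convergent* if $f(x^k)\to\min_R f$ for every $x^1\in R$ and every $f$ satisfying (H3).

The steps in [1, (3.1)–(3.4)] are

$$\lambda_k=1,\qquad \rho_k=\min\{\lambda_k'\|\nabla\bar f(x^k_{\bar I_k})\|^{-1},\ S_k^{-1}\}. \tag{2.1}$$

Here $\lambda'_k$ is the smallest basic variable divided by the largest row norm of $T$. The number $S_k$ is the least positive integer that bounds $n\|E+T^\top T\|\,|\partial_i\partial_jf(x)|$ for all $i,j$ and all $x\in R$ with $\|x-x^k\|_{I_k}\le\lambda'_k$. The following one-step estimate does not depend on how $I_k$ was chosen.

**Lemma 1** ([1, Lemmas 9, 11 and 13]) Let $f$ be convex and $C^2$, let $x^k_{I_k}>0$, and use (2.1). Then $x^{k+1}\in R$, and for all $z\in R$,

$$2\rho_k\big(f(x^{k+1})-f(z)\big)\le\|x^k-z\|_{I_k}^2-\|x^{k+1}-z\|_{I_k}^2 .$$

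Under (H1) and (H2), every $x\in R$ has a basis with $x_i\ge1/n$ for all $i\in I$. Indeed, $x$ is a convex combination of at most $n$ vertices. One of them has weight at least $1/n$, and its basic variables are positive integers.

The *threshold rule* starts with such a basis and uses the steps (2.1). It keeps the basis until some basic variable is at most $1/(2n)$, and then selects such a basis again. In this rule and in the algorithm of [1], ties are broken in a fixed way.

**Lemma 2** Under (H1) and (H2), the threshold rule and the algorithm of [1] with steps (2.1) are convergent local rules.

**Proof** Both choose $I_k$ from $x^k$ and stored data, without consulting $f$. By (1.1) and (H3) we have $S_k=1$, so both are local.

Both keep the basic variables bounded away from zero; for the second rule this is [1, Lemmas 1 and 2]. Hence $\inf_k\rho_k>0$. Lemma 1 with $z=x^k$ shows that $f(x^k)$ is nonincreasing and $x^{k+1}-x^k\to0$. Now take $z$ optimal. The right side in Lemma 1 tends to zero because $R$ is bounded, so $f(x^k)\to f(z)$. ∎

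**Theorem 1** Assume (H1) and (H2), and let $f$ be convex and $C^2$.

(1) The threshold rule makes at most $(4n^3+1)^n$ basis changes.

(2) If $R$ is a box, that is $A=(E,E)$, it makes at most $9n^6$ basis changes.

**Proof** Let $p_0=x^1$, and let $p_1,\dots,p_K$ be the iterates at the first $K$ basis changes. Let $B_i$ be the basis selected at $p_i$. The rule gives $\|p_{i+1}-p_i\|_\infty\ge1/(2n)$. Since $f(x^k)$ is nonincreasing, Lemma 1 gives

$$\|p_{i+1}-p_j\|_{B_i}\le\|p_i-p_j\|_{B_i}\qquad(i<j). \tag{2.2}$$

For a fixed norm, this is the self-contractedness of gradient descent used in [8].

(1) By (1.1) and (2.2), for $i<j$,

$$\frac1{2n}\le\sqrt n\,\|p_{i+1}-p_i\|_{B_i}\le2\sqrt n\,\|p_i-p_j\|_{B_i}\le2n\|p_i-p_j\|_\infty .$$

Each half-open cube of side $1/(4n^2)$ therefore contains at most one $p_i$, and $(4n^3+1)^n$ such cubes cover $R$.

(2) On a box all the products $\langle\cdot,\cdot\rangle_I$ coincide, so we drop the subscript. Put $v_i=p_{i+1}-p_i$ and $F_i(z)=\|p_i-z\|^2-\|p_{i+1}-z\|^2$. For $i<j<K$, the numbers $F_i(p_{j+1})$ and $F_i(p_j)$ are nonnegative, and their difference is $2\langle v_i,v_j\rangle$. For fixed $j$, telescoping gives

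$$2\sum_{i<j}|\langle v_i,v_j\rangle|\le\sum_{i<j}\big(F_i(p_j)+F_i(p_{j+1})\big)\le2n^3 .$$

As $\|v_i\|\ge1/(2n)$, the squared entries of the Gram matrix of the vectors $v_i/\|v_i\|$ sum to at most $K(1+8n^5)$. This matrix has trace $K$ and rank at most $n$, so the same sum is at least $K^2/n$. Thus $K\le9n^6$. ∎

For linear $f$, the simplex method with Dantzig's rule also needs only polynomially many pivots under (H1) and (H2) [5]. We shall see that for strongly convex $f$ the form of bound (1) cannot be improved.

The closest lower bounds known to us are those of Disser and Mosis [6] and of Bach, Disser, Huiberts and Mosis [7]. They force the active-set method, under every pivot rule, to visit all vertices of a combinatorial cube. Their objectives are explicit and independent of the rule, but their programs are nonconvex and each vertex is visited once. In our example the program is strongly convex, and bases must be revisited.

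## III An example

Let $q$ be a sufficiently large integer and $L=\lceil6\sqrt q\rceil$. Define a hexagon $H$ and a polytope $R_q$ by

$$H=\{(X,Y)\mid 0\le X,Y\le2L+1,\ \ 1\le X+Y\le4L+1\},\qquad R_q=H^{3q}\times[0,2q]^q .$$

In standard form each hexagon has six nonnegative variables, subject to

$$X+\bar X=2L+1,\qquad Y+\bar Y=2L+1,\qquad Z+\bar Z=4L,\qquad X+Y-Z=1 .$$

Each interval has two, subject to $W+\bar W=2q$. Thus $n=20q$ and $m=13q$.

Exactly two of the six variables vanish at each vertex of $H$, which gives (H1). The matrix of a hexagon arises from the row $(1,1,-1)$ by appending unit rows and then unit columns. It is therefore totally unimodular, and (H2) holds.

From now on, points and directions are written in the $7q$ coordinates $X,Y,W$, and $\|\cdot\|$ is their Euclidean norm in these coordinates.

In each hexagon the two nonbasic variables come from two different pairs among $\{X,\bar X\}$, $\{Y,\bar Y\}$, $\{Z,\bar Z\}$. Accordingly the hexagon has *type* $XY$, $XZ$ or $YZ$. Its contribution to $\langle u,v\rangle_I$ is, respectively,

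$$u_Xv_X+u_Yv_Y,\qquad u_Xv_X+(u_X+u_Y)(v_X+v_Y),\qquad u_Yv_Y+(u_X+u_Y)(v_X+v_Y).$$

In particular,

$$\tfrac12\|v\|\le\|v\|_I\le2\|v\|. \tag{3.1}$$

The example rests on the following observation. The direction $(1,-1)$ has positive product with $(1,1)$ in type $XZ$, and the opposite direction has positive product with $(1,1)$ in type $YZ$. In either type, an objective can make a point slide along one short side of $H$ while strongly preferring the opposite short side. Many sliding hexagons together will compensate for a few that cross $H$ and later return.

We first need a long sequence of sign vectors.

**Lemma 3** There is an absolute constant $\kappa>0$ with the following property. For large $q$ there are an integer $N\ge q^{\kappa q}$ and vectors $c_j\in\{-1,1\}^q$, $w_j\in[-1,1]^q$ $(0\le j\le N)$, with $w_{j+1}=\frac14w_j+\frac34c_j$, such that every pair $j<j'$ satisfies one of the following, where $r_j=c_j-w_j$:

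(1) $c_j$ and $c_{j'}$ differ in at least $q/4$ coordinates;

(2) $c_j=c_{j'}$ and $r_j\cdot(r_j-r_{j'})\ge\frac14q^{4/5}$.

**Proof** We use Hoeffding's inequality [9]: a sum of $r$ independent variables, each ranging in an interval of length $w$, exceeds its mean by $s$ with probability at most $\exp(-2s^2/(rw^2))$.

Draw $M=\lfloor e^{q/20}\rfloor$ independent uniform sign vectors, called words. The probability that some two differ in fewer than $q/4$ coordinates is at most $M^2e^{-q/8}=o(1)$.

Call $c,c'$ *correlated* if $|c\cdot c'|>q^{3/4}$. Given $c$, this has probability at most $2e^{-\sqrt q/2}\le1/(2q)$. So the probability that some word is correlated with more than $M/q$ others is at most $Me^{-M/(2q^2)}=o(1)$. Fix a set of words for which neither event occurs.

Put

$$d=\lceil\log_2q\rceil,\qquad l=\lfloor\tfrac1{20}\log_2q\rfloor,\qquad N=\lfloor(M/2)^{l/2}\rfloor .$$

Then $N\ge q^{\kappa q}$ for an absolute $\kappa>0$. Choose $c_{-d},\dots,c_N$ in turn, each uniformly among the words correlated with none of its at most $d$ immediate predecessors. There are always at least $M/2$ candidates.

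For $0\le j<j'\le N$, the probability that $c_{j'-i}=c_{j-i}$ for all $i=1,\dots,l$ is therefore at most $(2/M)^l$. There are fewer than $N^2$ pairs, so we can fix a sequence in which this never happens. Define $w_j$ by the recursion, starting from $w_{-d}=0$.

Given $j<j'$, take the least $i\in\{1,\dots,l\}$ with $c_{j-i}\ne c_{j'-i}$. Then

$$w_j-w_{j'}=4^{-i}\big[3(c_{j-i}-c_{j'-i})+(w_{j-i}-w_{j'-i})\big].$$

The bracket has norm at least $3\sqrt q-2\sqrt q$. Hence $\|w_j-w_{j'}\|^2\ge16^{-l}q\ge q^{4/5}$.

Next,

$$r_j=\Big(c_j-3\sum_{i=1}^d4^{-i}c_{j-i}\Big)-4^{-d}w_{j-d}.$$

No two words in the parenthesis are correlated, and their coefficients have absolute sum at most $2$. Its squared norm is thus within $4q^{3/4}$ of a number independent of $j$. The last term changes the squared norm by at most $1$. Consequently $\big|\|r_j\|^2-\|r_{j'}\|^2\big|\le10q^{3/4}$.

If $c_j\ne c_{j'}$, then (1) holds. Otherwise $r_j-r_{j'}=w_{j'}-w_j$, and

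$$2r_j\cdot(r_j-r_{j'})=\|r_j-r_{j'}\|^2+\|r_j\|^2-\|r_{j'}\|^2\ge q^{4/5}-10q^{3/4}\ge\tfrac12q^{4/5}.\qquad∎$$

We now define a path $\Gamma(t)$ in $R_q$ for $0\le t\le N+q$. Call $[jq,(j+1)q]$ *period* $j$. Hexagon $a$ is placed at $(L\alpha_a(t)+\frac12)(1,1)$, where $\alpha_a(t)\in[0,2]$. The hexagons form three groups, a clock and two registers, each indexed by $a=0,\dots,q-1$.

- *The clock.* Here $\alpha_a$ is $2q$-periodic. It rises linearly from $0$ to $2$ on $[a,a+2]$, falls linearly to $0$ on $[a+q,a+q+2]$, and is constant in between these moves.
- *Registers $0$ and $1$.* During period $j$, register $j\bmod2$ holds $c_j$, meaning that its vector $\alpha$ equals $\mathbf 1+c_j$. During the next period it is rewritten to hold $c_{j+2}$. If $\alpha_a$ has to change, it does so at speed $2$ on $[(j+1)q+a,(j+1)q+a+1]$. Register $1$ also holds $c_1$ during period $0$.
- *The intervals.* Their coordinates are $q\mathbf 1+\beta w(t)$. Here $\beta=\sqrt{Lq/32}\le q$, and $w(t)$ interpolates the values $w(jq)=w_j$ linearly.

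For each integer $i$, the path is affine on $[i,i+1]$. On this interval exactly two clock hexagons and at most one register hexagon *move*. The others *rest*, with $\alpha_a\in\{0,2\}$. Between two moves a hexagon rests for time at least $q-2$.

A *state* is a pair $(t,e)$, where $0\le t\le N$, the vector $e$ has zero $W$-components, and $\|e\|_\infty\le1$. It represents the point $\Gamma(t)+e$. We use the transitive relation

$$(t,e)\preccurlyeq(t',e')\iff\|e'-e\|_\infty\le2(t'-t).$$

A state, or its vector $e$, is *regular* if $e_a=(\xi_a,-\xi_a)$ with $|\xi_a|\le\frac12$ in every hexagon. Regular states represent points of $R_q$.

To a regular state $(t,e)$ and a basis $I$ we attach a direction

$$V=\dot\Gamma+\eta, \tag{3.2}$$

where $\dot\Gamma$ is the velocity on $[\lfloor t\rfloor,\lfloor t\rfloor+1]$. The vector $\eta$ vanishes outside the hexagons that rest on this interval. In a resting hexagon put $\omega_a=1-\alpha_a\in\{-1,1\}$, and set

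$$\eta_a=\omega_a(2,-2)\ \text{ in type }XZ,\qquad \eta_a=\omega_a(-2,2)\ \text{ in type }YZ,\qquad \eta_a=\omega_a(2,0)\ \text{ in type }XY.$$

The first resting hexagon of type $XY$, if there is one, is *exceptional*. There we take instead $\eta_a=-\omega_a(2,0)$ if $\omega_a\xi_a\ge0$, and $\eta_a=-\omega_a(0,2)$ otherwise.

**Lemma 4** Let $y(\tau)=\Gamma(t)+e+\tau V$. There is $\tau^*\in[0,\frac12]$ such that, for $0\le\tau\le\lfloor t\rfloor+1-t$:

(1) if $\tau\le\tau^*$, then $e+\tau\eta$ is regular;

(2) if $\tau\le\tau^*+\frac14$, then $\|e+\tau\eta\|_\infty\le1$ and all nonbasic variables are nonnegative at $y(\tau)$;

(3) if $\tau\ge\tau^*$, then some variable equals $-2(\tau-\tau^*)$ at $y(\tau)$.

**Proof** We have $y(\tau)=\Gamma(t+\tau)+e+\tau\eta$, so the intervals and the moving hexagons stay feasible. By the central symmetry of $H$, it suffices to consider resting hexagons with $\alpha_a=0$. These start at $X=\frac12+\xi_a$, $Y=\frac12-\xi_a$, $Z=0$.

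If there is an exceptional hexagon, take $\tau^*=0$. Its variable $Z$ equals $-2\tau$.

Otherwise, in each resting hexagon $Z$ stays zero and one of $X,Y$ decreases at rate $2$ from a value in $[0,1]$. Let $\tau^*$ be the first time at which one of these decreasing variables is zero.

This proves (1) and (3). The norm bound in (2) follows from $\|\eta\|_\infty\le2$, and it keeps the barred variables positive. The unbarred nonbasic variables do not decrease, except possibly one in the exceptional hexagon. That one starts from at least $\frac12$ and stays nonnegative for $\tau\le\frac14$. ∎

The next lemma says that $V$ points towards the whole future of the path, in the metric of the basis for which it was made.

**Lemma 5** Let $V$ be a direction (3.2) made for the basis $I$ and the unit interval $[i,i+1]$. Let $(t,e)\preccurlyeq(t',e')$ be any two states with $t\in[i,i+1]$, representing points $z,z'$. Then

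$$\langle V,z'-z\rangle_I\ge\min\{t'-t,1\}.$$

**Proof** Put $s=t'-t$, $u=\min\{s,1\}$ and $\Delta_a=\alpha_a(t')-\alpha_a(t)$, so that $|\Delta_a|\le2u$. Let $D_0$ and $D_1$ be the sums of $|\Delta_a|$ over the clock and over the two registers. We first prove

$$Q:=\langle V,\Gamma(t')-\Gamma(t)\rangle_I\ge L^2u. \tag{3.3}$$

There are three kinds of contributions to $Q$.

A moving hexagon contributes $2L^2\dot\alpha_a\Delta_a$ or $5L^2\dot\alpha_a\Delta_a$, according to its type.

A resting hexagon contributes $2L|\Delta_a|$, with the opposite sign if it is exceptional. At most three hexagons move and at most one is exceptional. So the resting hexagons together contribute at least $2L(D_0+D_1)-20Lu$.

Let $[i,i+1]$ lie in period $j$. The intervals contribute

$$G(t')=\frac{3\beta^2}{4q}\,r_j\cdot\big(w(t')-w(t)\big).$$

Since $\|r_j\|_\infty\le2$ and $\|\dot w\|_\infty\le2/q$, the function $G$ is $(L/8)$-Lipschitz and $|G|\le Lq/8$. Also $G(t)=0$.

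*Case $s\le q-2$.* Every $\alpha_a$ is monotone on $[t,t']$, so $D_0=2s$. No moving hexagon has begun its return by time $t'$, so their contributions are nonnegative. The clock hexagon that starts at time $i$ keeps moving until $i+2$ and contributes at least $2L^2u$. Hence

$$Q\ge2L^2u+4Ls-20Lu-Ls/8\ge L^2u .$$

*Case $s>q-2$.* The moving hexagons contribute at least $-40L^2$. Choose an integer $\nu\ge0$ such that $t''=t+2\nu q$ satisfies $\sigma:=|t'-t''|\le q$. Periodicity of the clock gives $D_0=2\sigma$ if $\sigma\le q-2$, and $D_0\ge2\sigma-8$ in any case.

Let $D''$ be the sum $D_1$ with $t''$ in place of $t'$. Then $2D_1\ge D_1\ge D''-2\sigma$ and $G(t')\ge G(t'')-L\sigma/8$. Therefore

$$Q\ge L\sigma+LD''+G(t'')-41L^2 .$$

The time $t''$ lies in period $j'=j+2\nu$. There are three possibilities.

- If $\nu=0$, then $G(t'')=0$ and $L\sigma>L(q-2)$.
- If $\nu>0$ and $c_j\ne c_{j'}$, the same register holds $c_j$ at time $t$ and $c_{j'}$ at time $t''$. So $D''\ge q/2$ and $LD''+G(t'')\ge3Lq/8$.
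- If $\nu>0$ and $c_j=c_{j'}$, write $t=(j+\zeta)q$ with $0\le\zeta\le1$. Then $w(t)=c_j-(1-\frac34\zeta)r_j$, and likewise for $t''$. Lemma 3 gives
$$G(t'')=\frac{3L}{128}\Big(1-\frac34\zeta\Big)\,r_j\cdot(r_j-r_{j'})\ge\frac{3}{2048}Lq^{4/5}.$$

Since $L=O(\sqrt q)$, each of these lower bounds exceeds $42L^2$ for large $q$. This proves (3.3).

Finally, the coefficients of $\langle V,\cdot\rangle_I$ on the hexagon coordinates have absolute sum at most $20L+6q$, and $\|e'-e\|_\infty\le2u$. As $L^2\ge36q$,

$$\langle V,z'-z\rangle_I\ge(L^2-40L-12q)u\ge u.\qquad∎$$

## IV Number of pivots

Fix a convergent local rule on $R_q$. We build its objective one affine piece at a time, without altering what the rule has already seen. This is the resisting oracle of Nemirovsky and Yudin [10], with local smoothing in the spirit of [11]. Convex functions with prescribed descent behaviour were constructed for other purposes in [12, 13].

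Let $\Omega$ be the set of points within distance $1$ of $R_q$. There are finitely many bases and finitely many directions (3.2). We can therefore choose $\Lambda\ge10$ such that, for all of them:

- $\Gamma$ is $\Lambda$-Lipschitz and $\|\eta\|\le\Lambda$;
- $\langle V,\cdot\rangle_I$ is $\Lambda$-Lipschitz and has absolute value at most $\Lambda$ on $\Omega$;
- $\frac12\sum_{i=1}^nx_i^2$ and the norm of its reduced gradient are at most $\Lambda$ on $R_q$.

Put $J=N-1$ and

$$\delta_j=\tfrac18(100\Lambda^2)^{j-J-1}\quad(0\le j\le J+1),\qquad \varepsilon_j=14\Lambda\delta_j\le\delta_{j+1}\le\tfrac18\quad(0\le j\le J).$$

Let $\chi$ be a smooth even probability density on $E^{7q}$, supported in the ball of radius $\delta_0$. Choose $\gamma_0\in(0,\delta_0]$ with $\gamma_0(1+\Lambda\int\|\nabla\chi\|)\le n^{-3}$, and put

$$\gamma_j=\gamma_0\delta_0^{\,j},\qquad\theta_j=\tfrac14\gamma_j\delta_{j+1},\qquad\mu=\gamma_J\delta_0 .$$

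We shall define bases $B_j$, directions $V_j$ and numbers $h_j$. They determine

$$\ell_j(z)=h_j-\gamma_j\langle V_j,z\rangle_{B_j},\qquad \varphi_j=\chi*\max\{\ell_0,\dots,\ell_j\},\qquad f_j=\varphi_j+\frac\mu2\sum_{i=1}^nx_i^2 .$$

Here $\varphi_j$ is viewed as a function on $E^n$ that depends only on the coordinates $X,Y,W$. The maximum is convex and $\Lambda\gamma_0$-Lipschitz, so $0\preceq\nabla^2\varphi_j\preceq(\Lambda\gamma_0\int\|\nabla\chi\|)E$. Thus every $f_j$ satisfies (H3).

The construction has phases $j=0,\dots,J$. Phase $j$ starts at an index $k_j$, with a basis $B_j$ and a regular state $P_j=(t_j,e_j)$. Let $V_j$, $\eta_j$, $\tau_j^*$ and $y_j(\tau)$ be the corresponding objects of (3.2) and Lemma 4.

*Phase $0$.* Take $P_0=(0,0)$, $x^1=\Gamma(0)$, $h_0=0$ and any basis $B_0$. This phase contains no step, so $k_0=k_1=1$, and we put $\bar\tau_0=0$.

*Passage to the next phase.* Set

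$$t_{j+1}=t_j+\bar\tau_j+\delta_{j+1},\qquad e_{j+1}=e_j+\min\{\bar\tau_j,\tau_j^*\}\eta_j,\qquad h_{j+1}=\ell_j(y_j(\bar\tau_j))-2\theta_j. \tag{4.1}$$

Let $B_{j+1}$ be the basis that the rule, run on $f_j$, chooses at index $k_{j+1}$.

*Phase $j\ge1$.* Run the rule on $f_j$ from $x^1$. We show below that this reproduces the previous run up to and including the choice $I_{k_j}=B_j$. Define a parameter for this phase by

$$\tau_{k_j}=0,\qquad\tau_{k+1}=\tau_k+\lambda_k\rho_k\gamma_j .$$

The phase ends at the first $k\ge k_j$ for which

$$\text{(a) } I_k\ne B_j\qquad\text{or}\qquad\text{(b) } t_j+\tau_k+\gamma_j>\lfloor t_j\rfloor+1 .$$

We then put $k_{j+1}=k$ and $\bar\tau_j=\tau_k$. The *iterates of phase $j$* are $x^{k_j},\dots,x^{k_{j+1}}$. If the phase never ends, we put $\bar\tau_j=\lim\tau_k$ and still use (4.1). In both cases $t_j+\bar\tau_j\le\lfloor t_j\rfloor+1$.

We prove by induction on $j$ that every iterate of phase $j$ satisfies

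$$\|x^k-y_j(\tau_k)\|\le\varepsilon_j,\qquad\tau_k\le\tau_j^*+\varepsilon_j. \tag{4.2}$$

This is trivial in phase $0$, where the parameter is zero. Suppose it holds in phase $j$. By Lemma 4, $P_{j+1}$ is regular. Since $\varepsilon_j\le\delta_{j+1}$,

$$P_j\preccurlyeq(t_j+\bar\tau_j,\ e_j+\bar\tau_j\eta_j)\preccurlyeq P_{j+1}. \tag{4.3}$$

Also $t_{j+1}-t_j<1$, so the times of all these states lie in $[0,N]$. If the phase ends, then

$$\|x^{k_{j+1}}-\Gamma(t_{j+1})-e_{j+1}\|\le\varepsilon_j+\Lambda\varepsilon_j+\Lambda\delta_{j+1}\le3\Lambda\delta_{j+1}. \tag{4.4}$$

**Lemma 6** Suppose that (4.2) holds in phases $0,\dots,i$. Then:

(1) $\ell_i>h_{i+1}+\theta_i$ within distance $2\delta_0$ of every iterate of phase $i$;

(2) $\ell_i<h_{i+1}-\theta_i$ within distance $2\delta_0$ of every point represented by a state $P\succcurlyeq P_{i+1}$.

**Proof** (1) Such a point $z$ lies within $\varepsilon_i+2\delta_0\le16\Lambda\delta_i$ of some $y_i(\tau)$ with $\tau\le\bar\tau_i$. The function $\ell_i$ decreases along $V_i$, and $\theta_i=25\Lambda^2\delta_i\gamma_i$. Hence

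$$\ell_i(z)\ge\ell_i(y_i(\bar\tau_i))-16\Lambda^2\delta_i\gamma_i>h_{i+1}+\theta_i .$$

(2) By (4.3) and Lemma 5, the value of $\ell_i$ at the point represented by $P$ is at most

$$\ell_i(y_i(\bar\tau_i))-\gamma_i\delta_{i+1}=h_{i+1}-2\theta_i .$$

A displacement of $2\delta_0$ adds at most $2\Lambda\delta_0\gamma_i<\theta_i$. ∎

**Lemma 7** Suppose that phases $0,\dots,j-1$ end and satisfy (4.2). Then:

(1) $f_j=f_{j-1}$ near $x^1,\dots,x^{k_j}$;

(2) $\varphi_j=\ell_j$ near every point that lies within distance $\frac12$ of $R_q$ and is represented by a state $P\succcurlyeq P_j$.

**Proof** For $r<j$ we have $y_r(\bar\tau_r)\in\Omega$, and hence $|h_{r+1}-h_r|\le2\Lambda\gamma_r$. So for each $i<j$,

$$|\ell_j-h_{i+1}|\le2\Lambda\sum_{r>i}\gamma_r\le4\Lambda\delta_0\gamma_i\le\theta_i\quad\text{on }\Omega .$$

By Lemma 6(1), $\ell_j<\ell_i$ on the ball of radius $2\delta_0$ about each iterate of phase $i$. As $\chi$ is supported in the ball of radius $\delta_0$, this gives (1).

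By (4.3) and Lemma 6(2), $\ell_j$ exceeds all earlier pieces on the ball of radius $2\delta_0$ about a point described in (2). Convolution with $\chi$ preserves affine functions, which gives (2). ∎

Since the rule is local, Lemma 7(1) shows that its run on $f_j$ reproduces the previous run, as claimed.

**Lemma 8** Under the assumptions of Lemma 7, phase $j$ satisfies (4.2) and ends.

**Proof** At $k=k_j$, (4.2) follows from (4.4). Suppose it holds up to an index $k$ at which the phase does not end. On the space of nonbasic variables for $B_j$, consider

$$\Phi_k(z)=(1-\lambda_k)z+\lambda_k\big(z-\rho_k\nabla\bar\varphi_j(z)\big)^+ .$$

By (1.1) we have $0\preceq\nabla^2\bar\varphi_j\preceq E$. Since $\rho_k\le1$, the map $\Phi_k$ is nonexpansive.

Lemma 7(2) applies at $y_j(\tau_k)$. So the gradient step from this point leads to $y_j(\tau_k+\rho_k\gamma_j)$. Condition (b) fails and $\tau_k+\gamma_j\le\tau_j^*+\frac14$. By Lemma 4(2), taking the positive part therefore changes nothing. Thus $\Phi_k$ sends the nonbasic part of $y_j(\tau_k)$ to that of $y_j(\tau_{k+1})$.

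The nonbasic part of $x^{k+1}$ differs from $\Phi_k(x^k_{\bar B_j})$ by at most $\lambda_k\rho_k\mu\Lambda$, owing to the quadratic term of $f_j$. Summing these errors over the phase, and using (3.1) and (4.4), we obtain

$$\|x^{k+1}-y_j(\tau_{k+1})\|_{B_j}\le6\Lambda\delta_j+\Lambda\mu\,\tau_{k+1}/\gamma_j\le7\Lambda\delta_j .$$

By (3.1) this is the first part of (4.2). Each variable is $\sqrt2$-Lipschitz in our coordinates, and $x^{k+1}$ is feasible. Lemma 4(3) now gives $2(\tau_{k+1}-\tau_j^*)\le\sqrt2\,\varepsilon_j$, which proves the second part.

Suppose the phase never ends. By Lemma 6(1), for all $k\ge k_j$,

$$f_j(x^k)\ge\ell_j(x^k)>h_{j+1}+\theta_j .$$

The point $p$ represented by $P_{j+1}$ is feasible. Lemmas 7(2) and 6(2) give

$$f_j(p)\le\ell_j(p)+\mu\Lambda<h_{j+1}-\theta_j+\mu\Lambda\le h_{j+1}.$$

So the rule fails to converge on $f_j$, a contradiction. ∎

**Theorem 2** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $q$, with $n=20q$. The polytope $R_q$ satisfies (H1) and (H2). For every deterministic convergent local rule on $R_q$ with $\rho_k\le1$, there is an objective satisfying (H3) on which the rule, started at $\Gamma(0)$, makes at least $n^{cn}$ basis changes.

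**Proof** By Lemma 8 all phases $1,\dots,J$ end. By Lemma 7(1), the run on $f=f_J$ contains all of them.

Suppose phase $j<J$ ends by (b). Since $\gamma_j<\delta_{j+1}\le\frac18$, the fractional part of $t_{j+1}$ lies in $(0,\frac18]$. Throughout phase $j+1$ we have $\tau_k+\gamma_{j+1}\le\frac34$. So that phase cannot end by (b).

Hence at least $\lfloor J/2\rfloor$ phases end by (a). Each of them contains at least one step and ends with a basis change. Since $J=N-1$ and $N\ge q^{\kappa q}$, the theorem follows. ∎

**Theorem 3** Let $n$ be a sufficiently large multiple of $20$.

(1) There is a problem satisfying (H1)–(H3) on which the algorithm of [1], with steps (2.1), makes at least $n^{cn}$ pivots and enters one and the same basis at least $2^{-n}n^{cn}$ times.

(2) Over the problems satisfying (H1)–(H3), the least worst-case number of pivots attainable by a deterministic convergent local rule with $\rho_k\le1$ is $n^{\Theta(n)}$.

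**Proof** Part (1) follows from Lemma 2 and Theorem 2, since there are fewer than $2^n$ bases. In (2), the lower bound is Theorem 2. By Lemma 2 and Theorem 1, the threshold rule is convergent and local and makes at most $m(4n^3+1)^n$ pivots. ∎

The problem in Theorem 3(1) meets all the hypotheses of the linear convergence theorem [1, Theorem 5]. Its modulus of strong convexity $\mu$ is extremely small, so the result does not exclude bounds that depend on the condition number of $f$. The proof also does not cover randomized rules, exact line searches, or step parameters with no bound fixed in advance.
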